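# Independent Natural Policy Gradient Converges to Sequential Equilibrium in Generic Partially Observable Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Natural Policy Gradient (INPG) is known to converge in Markov potential games when the agents observe the state and every state keeps being visited. We remove both conditions for finite horizons. In almost every potential game on a given game tree, whatever the agents observe, INPG with a constant stepsize converges from every interior initialization. The beliefs converge too, including at histories whose probability vanishes, and the limit is a sequential equilibrium. This remains true when values are estimated from growing on-policy batches with no added exploration. With exact values and almost every initialization, convergence is exponential and the limit is a deterministic perfect equilibrium of a kind that we characterize. A small random tie-breaking reward then yields an exact sequential equilibrium in every game of the class, including every finite-horizon Dec-POMDP. The potential gives no control at vanishing histories, so the proof is an induction on how rare a history is.

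## 1 Introduction

Markov potential games are the main class of stochastic games in which independent learners are known to reach an equilibrium [12, 22]. Fox, McAleer, Overman and Panageas [4] proved last-iterate convergence of INPG in these games, assuming isolated fixed points. Their stepsize is inversely proportional to a distribution mismatch coefficient, which is finite only if no policy can avoid a reachable state. Later convergence rates [19, 21] also assume full observation and a lower bound on state visitation.

Under partial observation, such coverage fails for a structural reason. An agent's history contains her own actions, so when she abandons an action, every history that follows it vanishes. INPG continues to learn at those histories at full speed, using beliefs that are ratios of vanishing probabilities. This learning barely changes the potential, yet it decides whether the abandoned action will return. Even convergence to a Nash equilibrium therefore depends on dynamics that the usual argument does not see.

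The closest result for general information structures is due to Sokota et al. [18, Theorem 3.3]. They prove that a sufficiently small step of this update improves the return in common-payoff games, and they use it for search in Hanabi. Yang and Doan [20] give Nash guarantees for a variant of NPG over internal-state policies. Jordan and Kamgarpour [7] learn approximate Nash equilibria by soft policy iteration, assuming decoupled dynamics, filter stability and coverage. In game theory, Hendon, Jacobsen and Sloth [6] showed that limits of extensive-form fictitious play are sequential equilibria *if* the process converges. We know of no earlier theorem giving last-iterate convergence of INPG, or convergence of its beliefs, under general imperfect information.

**Our results.** Theorems 3.1 and 3.2 can be summarized as follows.

**Theorem 1.1 (Informal).** *In a generic finite-horizon potential game with arbitrary observations, the policies and beliefs of INPG converge to a sequential equilibrium from every interior initialization. From almost every initialization, they converge exponentially to a deterministic equilibrium in which each agent explains a surprise by the least costly combination of mistakes.*

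For a cooperative game with $n$ agents, horizon $H$ and returns in $[0,1]$, any stepsize up to $1/(4nH)$ works. There is no dependence on the numbers of states, actions or observations, or on visitation probabilities. Corollary 3.3 treats sampled returns, and Corollary 3.4 treats every game by random tie-breaking. Section 4 shows that the theorem fails for ordinary policy gradient on an open set of games.

**Remark 1 (Scope).** As in [10], genericity refers to the returns of whole trajectories. A Dec-POMDP with rewards $r(s,a)$ and history-dependent policies need not be generic as it stands, and is covered through Corollary 3.4. Our rates are asymptotic, with constants depending on the game and initialization. Exponentially long transients already occur in matrix games [2].

**Technical Overview.** Backward induction is unavailable because beliefs depend on earlier moves. We instead suppose that the asymptotics of a set $S$ of moves are known, and condition on the event that some other move is played. The conditional law approximately follows multiplicative dynamics in a reduced game, where an extra player chooses how play leaves $S$.

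One of that player's options decays at a fixed rate, regardless of the return that follows it, so the reduced game is not cooperative. We show that it still has a Lyapunov function, a ratio of two linear functionals. Genericity makes its stationary points countable and prevents a new decay rate from tying with a combination of old ones. This lets us enlarge $S$.

Ordering events by rarity is familiar from the static theory of beliefs [10, 16]. Two ingredients, an algebraic Sard argument and a zero-trace instability argument, were used for one-shot congestion games in [9].

## 2 Preliminaries

**Game trees.** We unroll the horizon into a finite tree with leaf set $\mathcal Z$. An internal node is either a chance node, with positive probabilities on its children, or a decision node. Decision nodes are partitioned into information sets $I$. Each has an owner, an action set, and a time $\tau(I)\in\{1,\dots,L\}$. Times increase strictly along every path. Agent $i$ receives the return $R_i(z)\in[0,1]$ at leaf $z$.

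A partially observable stochastic game with $n$ agents and horizon $H$ has this form with $L=nH$. Within a step, the agents act in turn without seeing each other's choices. Information sets are private histories. Markov or finite-window policies correspond to coarser information sets.

**Policies and Value Functions.** A *move* is a pair $\sigma=(I,a)$, and $\Sigma$ is the set of moves. A joint policy $\pi$ assigns a distribution $\pi_I$ to the moves at each $I$. It is *interior* if all $\pi_\sigma>0$. For a node $h$, let $[h]$ be the set of moves on the path to $h$, and let $c(h)$ be the product of the chance probabilities on that path. Then $h$ is reached with probability
$$p^\pi(h)=c(h)\prod_{\sigma\in[h]}\pi_\sigma .$$
For any law $\nu$ on leaves, $\nu(\sigma)$ and $\nu(I)$ are the probabilities of using $\sigma$ and of visiting $I$.

Let $V_i^\pi(h)$ be the expectation of $R_i$ when play starts at $h$, and let $V_i^\pi$ be its value at the root. A belief system $\mu$ assigns a distribution to the nodes of each information set. Writing $ha$ for the child of $h$ under $a$, put
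$$Q_i^{\pi,\mu}(I,a)=\sum_{h\in I}\mu(h)V_i^\pi(ha).$$
An interior policy has Bayes beliefs $\mu^\pi(h)=p^\pi(h)/p^\pi(I)$. For these beliefs we write $Q_i^\pi(\sigma)=\mathbb E_\pi[R_i\mid\sigma]$.

**Definition 1 (Sequential equilibrium).** A pair $(\pi,\mu)$ is a *sequential equilibrium* if it is a limit of pairs $(\pi',\mu^{\pi'})$ with $\pi'$ interior, and each $\pi_I$ is supported on maximizers of $Q_i^{\pi,\mu}(I,\cdot)$, where $i$ owns $I$.

With perfect recall, the one-shot deviation principle [5] says that this is equivalent to the definition of Kreps and Wilson [10]. In particular, $\pi$ is then a Nash equilibrium. Without perfect recall, it is their notion with each information set treated as a separate player. For Markov policies in a fully observed game, backward induction shows that it gives an equilibrium from every reachable state.

**Definition 2 (Potential game).** The game is a *potential game* if there is a function $\Phi^\pi$ such that $V_i^\pi-\Phi^\pi$ does not depend on agent $i$'s policy, for every $i$. A *common return* is a function $R:\mathcal Z\to\mathbb R$ for which $\mathbb E_\pi R$ is such a potential. Its *span* is $\max R-\min R$.

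In a cooperative game, such as a Dec-POMDP, all $R_i$ coincide and we take $R=R_i$.

**Definition 3 (Generic return).** A common return is *generic* if
$$R(z)=R_0(z)+\sum_{\sigma\in[z]}b_\sigma, \tag{1}$$
where the numbers $b_\sigma$ are algebraically independent over the field $K$ generated by the chance probabilities and the values of $R_0$.

Lemma 3.5 shows that almost every potential game has a generic common return. The next definition describes the typical limits.

**Definition 4 (Least-loss equilibrium).** Let $\pi$ be deterministic, playing $\sigma_I$ at $I$, and let $\mu$ be a belief system. The *loss* of a move $\sigma$ at $I$ is $\ell_\sigma=Q_i^{\pi,\mu}(\sigma_I)-Q_i^{\pi,\mu}(\sigma)$, where $i$ owns $I$. We call $(\pi,\mu)$ a *least-loss equilibrium* if:

1. Every unplayed move has positive loss.
2. At each $I$, the belief is proportional to $c(h)$ on the nodes minimizing $\sum_{\sigma\in[h]}\ell_\sigma$, and is zero elsewhere.

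As $s\to\infty$, the policies proportional to $e^{-s\ell_\sigma}$ and their Bayes beliefs tend to $(\pi,\mu)$. Each $\sigma_I$ is a strict best reply to them for large $s$. Thus a least-loss equilibrium is sequential, and also perfect in Selten's sense [17]. The idea that costlier mistakes are rarer comes from proper equilibrium [15] and logit equilibrium [13].

**Example 1 (Outside option).** Agent 1 either stays out, for a common return of $0.5$, or chooses one of two doors. Agent 2 sees only that a door was chosen, and plays $l$ or $r$. The returns are:

| | $l$ | $r$ |
|---|---|---|
| door 1 | $1$ | $0.4$ |
| door 2 | $0$ | $0.1$ |

The profile $(\text{out},r)$ is sequential with belief on door 2. It is not a least-loss equilibrium. The doors have losses $0.1$ and $0.4$, so the belief would have to be on door 1.

### 2.1 Natural Policy Gradient

**Softmax parametrization.** Let $\pi_\sigma\propto e^{\theta_\sigma}$ at each information set, and put $H_I=\operatorname{diag}(\pi_I)-\pi_I\pi_I^\top$. Agent $i$'s Fisher matrix is block diagonal with blocks $p^\pi(I)H_I$. Her gradient has blocks $p^\pi(I)H_IQ_i^\pi(I,\cdot)$. As in [1, 4], her natural gradient at $I$ is therefore $Q_i^\pi(I,\cdot)$ up to an additive constant.

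**Independent Natural Policy Gradient.** All information sets are updated simultaneously by their owners:
$$\pi_\sigma^{t+1}=\pi_\sigma^t\,\frac{\exp\big(\eta\,(Q_i^{\pi^t}(\sigma)+e_\sigma^t)\big)}{Z_I^t}. \tag{INPG}$$
Here $Z_I^t$ normalizes and $e^t$ is an evaluation error. *Exact* INPG has $e^t=0$. We write $p^t$ and $\mu^t$ for the probabilities and beliefs under $\pi^t$.

## 3 Convergence results

**Theorem 3.1.** *Suppose a potential game has a generic common return of span at most $1$. Let $0<\eta\le 1/(4L)$, let $\pi^0$ be any interior policy, and let $e^t\to0$. Then $(\pi^t,\mu^t)$ converges to a sequential equilibrium. At every information set, the limiting support is exactly the set of best replies, and all other moves vanish exponentially.*

**Theorem 3.2.** *Under the same assumptions on the game and stepsize, exact INPG converges exponentially to a least-loss equilibrium from Lebesgue-almost every initialization. More precisely,*
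$$\pi_\sigma^t=C_\sigma e^{-\eta\ell_\sigma t}\big(1+O(e^{-\kappa t})\big)$$
*for some $C_\sigma,\kappa>0$. Conversely, every least-loss equilibrium attracts a nonempty open set of initializations.*

**Corollary 3.3 (Sampled returns).** *In Theorem 3.1, let the agents play $2^t$ independent episodes of $\pi^t$ at iteration $t$. Each agent estimates the value of each of her moves by her average return over the episodes in which she used it, or by $0$ if there are none. Then the conclusions hold almost surely.*

**Corollary 3.4 (Every game).** *Consider any potential game with a common return of span at most $1$, and let $0<\eta\le1/(4L)$. For every sufficiently small $\varepsilon>0$ the following holds. Draw the $b_\sigma$ once, independently and uniformly from $[0,\varepsilon/L]$, and draw $\pi^0$ independently from a density. Run exact INPG on the returns $(1-\varepsilon)R_i(z)+\sum_{\sigma\in[z]}b_\sigma$. Almost surely, it converges exponentially to a deterministic, exact sequential equilibrium of the original game.*

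We begin by reducing everything to a common return.

**Lemma 3.5.**

(a) *Every potential game has a common return with values in $[-L,L]$.*

(b) *Let $R$ be a common return, let $\pi$ be interior, and put $Q^\pi(\sigma)=\mathbb E_\pi[R\mid\sigma]$. Then $Q_i^\pi-Q^\pi$ is constant on the moves at each information set of agent $i$.*

(c) *Fix the tree and its chance probabilities. Almost every cooperative return is generic. Almost every potential game, for Lebesgue measure on the linear space of potential games, has a generic common return of span at most $2L$.*

Dividing returns by $2L$ preserves genericity. So the theorems apply to almost every cooperative game with $\eta\le1/(4L)$, and to almost every potential game with $\eta\le 1/(8L^2)$.

*Proof.* (a) We combine the path construction of potentials [14] with the performance difference identity [8]. Fix a policy $\bar\pi$, and let $i(h)$ be the agent who acts at $h$. Define
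$$R(z)=\sum_{(h,a)\text{ on the path to }z}\big(V_{i(h)}^{\bar\pi}(ha)-V_{i(h)}^{\bar\pi}(h)\big),$$
where the sum is over decisions. Change $\bar\pi$ into $\pi$ one information set at a time, in increasing order of time. Each change is unilateral. The change at $I$ alters the potential by the $\pi$-expectation of the terms with $h\in I$. Summing gives $\Phi^\pi-\Phi^{\bar\pi}=\mathbb E_\pi R$.

(b) The functions $V_i^\pi$ and $\mathbb E_\pi R$ are affine in $\pi_I$, with slopes $p^\pi(I)Q_i^\pi(I,\cdot)$ and $p^\pi(I)Q^\pi(I,\cdot)$. Their difference does not depend on $\pi_I$.

(c) For a game $\Gamma$, let $R^\Gamma$ be its return in the cooperative case, and the function from (a) otherwise. Both choices are linear in $\Gamma$. Let $\Gamma+b$ add $\sum_{[z]}b_\sigma$ to all returns. For fixed $\Gamma$, almost every $b$ is algebraically independent over the countable field generated by $R^\Gamma$ and the chance probabilities.

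Apply Fubini's theorem after the shear $(\Gamma,b)\mapsto(\Gamma+b,b)$. For almost every $\Gamma$, the function $R^{\Gamma-b}+\sum_{[z]}b_\sigma$ is then a generic common return for almost every $b$. In the cooperative case it equals $R^\Gamma$. In general it tends to $R^\Gamma$ as $b\to0$, and $R^\Gamma$ has span less than $2L$ when the returns lie in $(0,1)$. ∎

By (b), we may replace $Q_i^{\pi^t}$ by $Q^t:=Q^{\pi^t}$ in (INPG), adjusting $Z_I^t$ accordingly. Until the proof of Theorem 3.1 is complete, fix one run satisfying its assumptions.

### 3.1 Resolved moves and the reduced game

For $S\subseteq\Sigma$, let $K_S$ be the field of real numbers algebraic over $K(b_\sigma:\sigma\in S)$. It is countable and contains $R(z)$ whenever $[z]\subseteq S$. The remaining $b_\sigma$ are algebraically independent over it.

A positive sequence $y^t$ has *rate* $\lambda$ if $\eta^{-1}\log(y^{t+1}/y^t)\to\lambda$. An *$S$-monomial* is a sequence $\prod_{\sigma\in S}(\pi_\sigma^t)^{\alpha_\sigma}$ with $\alpha\in\mathbb Z^S$. An information set is *settled* if it has a move in $S$. We call $S$ *resolved* if:

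- **(R1)** Every $S$-monomial has a rate in $K_S$. If the rate is zero, the monomial converges to a positive element of $K_S$.
- **(R2)** For every settled $I$, we have $p^t([z]\subseteq S\mid I)\to1$.

The empty set is resolved. We will show that any resolved $S\ne\Sigma$ can be enlarged. Fix such an $S$.

Call a positive sequence *regular* if its ratio to some $S$-monomial converges to a positive element of $K_S$. Regular sequences have the properties in (R1) and are closed under products and quotients. They are also closed under finite sums, as one sees by dividing by a term of largest rate.

**Lemma 3.6.** *Let $I$ be settled. Then $p^t(I)$ is regular, with rate $\lambda_I\in[1-L,0]$. The policy and belief at $I$ have limits $\pi_I^*$ and $\mu_I^*$ with entries in $K_S$. These are supported on moves in $S$ and on nodes with $[h]\subseteq S$, respectively. Moreover, $\eta^{-1}\log Z_I^t$ converges to a number $V_I\in K_S\cap[\min R,\max R]$.*

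*Proof.* By (R2), $p^t(I)$ is asymptotic to the sum of $p^t(z)$ over leaves through $I$ with $[z]\subseteq S$. Each term is regular. Hence $p^t(I)$ is regular, and $p^t(\cdot\mid I)$ converges to a law on those leaves with entries in $K_S$. This gives the claims about $\pi_I^*$ and $\mu_I^*$.

Each move in $S$ has rate at most $0$, since probabilities are bounded, and at least $-1$, by (INPG). The rate $\lambda_I$ is that of $p^t(h)$ for any $h$ with $\mu^*_I(h)>0$, and $|[h]|\le L-1$.

Finally, choose $\sigma$ at $I$ with $\pi^*_\sigma>0$. Then $Q^t(\sigma)$ converges to an element of $K_S$. Since $\pi^{t+1}_\sigma/\pi^t_\sigma\to1$, the sequence $\eta^{-1}\log Z_I^t$ has the same limit. ∎

**Sources.** An *exit* is a move outside $S$ at a settled information set. Let $B$ be the set of nodes $h$ in unsettled information sets with $[h]\subseteq S$. If $[z]\not\subseteq S$, the first move of $z$ outside $S$ is either an exit $\sigma$ or is played at a node of $B$. We say that $z$ has *source* $\sigma$ or *source* $0$, respectively. The sources are all the exits, together with $0$ if $B\neq\emptyset$. Put
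$$y_\sigma^t=p^t(I)\pi_\sigma^t\ \text{ for an exit }\sigma\text{ at }I,\qquad y_0^t=\sum_{h\in B}p^t(h),$$
$$W^t=\sum_k y_k^t,\qquad w_k^t=y_k^t/W^t .$$
If $B\neq\emptyset$, then $y_0^t$ is regular with rate $\lambda_0\in K_S\cap[1-L,0]$, and $p^t(h)/y_0^t$ has a limit $\beta(h)\in K_S$ for $h\in B$. If $B=\emptyset$, we set $w_0=0$ throughout.

**The reduced game.** Given a distribution $w$ on sources and a policy $x$ at the unsettled information sets, generate a leaf as follows.

1. Draw a source $k$ from $w$.
2. If $k=(I,a)$, draw $h$ from $\mu_I^*$ and start at $ha$. If $k=0$, draw $h$ from $\beta$ and start at $h$.
3. Continue with the original chance probabilities, with $\pi^*$ at settled sets, and with $x$ at unsettled sets.

Call the resulting law $\nu_{w,x}$, and let $\mathcal P$ be the compact set of all these laws. The generated leaf has source $k$ and contains no exit other than its source. Thus $\nu\in\mathcal P$ determines $w$, and it determines $x_I$ whenever $\nu(I)>0$.

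Let $\nu^t=\nu_{w^t,\pi^t}$. Then
$$p^t(z)/W^t-\nu^t(z)\to0\qquad\text{whenever }[z]\not\subseteq S. \tag{2}$$
Indeed, both terms are products of boundedly many factors in $[0,1]$. The second arises from the first by replacing the probability of the starting node given the source, and the later probabilities at settled sets, by their limits.

For $\sigma\notin S$ with $\nu(\sigma)>0$, put $Q_\nu(\sigma)=\mathbb E_\nu[R\mid\sigma]$. Give the sources of positive weight the growth rates
$$q_\sigma(\nu)=Q_\nu(\sigma)-V_I+\lambda_I\ \text{ for an exit }\sigma\text{ at }I,\qquad q_0(\nu)=\lambda_0 .$$
Define $T\nu=\nu_{w^+,x^+}$ by
$$w_k^+\propto w_ke^{\eta q_k(\nu)},\qquad x_\sigma^+\propto x_\sigma e^{\eta Q_\nu(\sigma)} .$$
Zero weights stay zero, and the policy at unreached sets is irrelevant. In particular, $T\nu$ and $\nu$ have the same support. We call $\nu$ *stationary* if $q_k$ is constant on the support of $w$, and $Q_\nu$ is constant on the support of $x_I$ at every reached unsettled $I$. Then $T\nu=\nu$.

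**Lemma 3.7.** *If $t_j\to\infty$ and $\nu^{t_j}\to\nu$, then*
$$\nu^{t_j+1}\to T\nu\qquad\text{and}\qquad W^{t_j+1}/W^{t_j}\to\sum_kw_ke^{\eta q_k(\nu)} .$$

*Proof.* By (2), $Q^{t_j}(\sigma)\to Q_\nu(\sigma)$ for every $\sigma\notin S$ with $\nu(\sigma)>0$. Lemma 3.6 then gives $y_k^{t_j+1}/y_k^{t_j}\to e^{\eta q_k(\nu)}$ when $w_k>0$. All update factors are bounded, so coordinates that tend to zero contribute nothing in the limit. This proves the second claim. It also gives $w^{t_j+1}\to w^+$, and $\pi_I^{t_j+1}\to x_I^+$ at reached unsettled sets. Hence $\nu^{t_j+1}(z)\to T\nu(z)$ on the support of $T\nu$. These limits sum to one, so convergence holds everywhere. ∎

### 3.2 Convergence in the reduced game

Let $\mathcal P_0=\{\nu\in\mathcal P:w_0=0\}$, and define
$$\bar q(\nu)=\sum_kw_kq_k(\nu),\qquad N(\nu)=\bar q(\nu)-\lambda_0+\mathbb E_\nu\big[R\,\mathbf 1_{\text{source }0}\big].$$
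The function $N$ is used only when source $0$ exists. Both functions are expectations of fixed functions of the leaf, so they are continuous. The following inequality is proved in the appendix.

**Proposition 3.8 (Ascent).**

(a) *If $\nu\in\mathcal P_0$, then $\bar q(T\nu)\ge\bar q(\nu)$.*

(b) *If $\nu\notin\mathcal P_0$, then $N(T\nu)/w_0(T\nu)\ge N(\nu)/w_0(\nu)$.*

*In both cases, equality implies that $\nu$ is stationary.*

We use genericity through derivations. For a subfield $\Bbbk\subseteq\mathbb R$, a *$\Bbbk$-derivation* is a $\Bbbk$-linear map $\delta:\mathbb R\to\mathbb R$ satisfying the product rule. It vanishes on $\Bbbk$ and obeys the chain rule for rational functions over $\Bbbk$. Two standard facts are needed [11, Chapter VIII, §5]:

- Its values on a set algebraically independent over $\Bbbk$ can be prescribed arbitrarily.
- A real number is algebraic over $\Bbbk$ exactly when every $\Bbbk$-derivation vanishes on it.

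**Lemma 3.9 (Stationary points).** *Let $\nu$ be stationary and let $D=\{\sigma\notin S:\nu(\sigma)>0\}$. Then $D\ne\emptyset$ and the entries of $\nu$ lie in $K_{S\cup D}$. If $\nu\in\mathcal P_0$, then $\bar q(\nu)\in K_{S\cup D}\setminus K_S$. In particular, there are only countably many stationary points.*

*Proof.* Every leaf of the reduced game has a move outside $S$, so $D\neq\emptyset$. Choose a reference source of positive weight, taking $0$ if $w_0>0$. Choose a reference move $\sigma_I\in D$ at each reached unsettled $I$. Let $u$ list the positive non-reference coordinates of $w$ and of these $x_I$. They parametrize the laws in $\mathcal P$ near $\nu$ that have the same support.

Stationarity gives one equation per coordinate, namely $q_\sigma-q_{\rm ref}=0$ or $Q_\nu(\sigma)-Q_\nu(\sigma_I)=0$. Write this square system as $\Psi(u,b_D)=0$. By (1) and Lemma 3.6, $\Psi$ is rational over $K_S$, with nonzero denominators at the point considered.

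We claim that $\partial_b\Psi$ is onto. We have
$$\frac{\partial}{\partial b_{\sigma'}}\big(Q_\nu(\sigma)-Q_\nu(\sigma_I)\big)=\nu(\sigma'\mid\sigma)-\nu(\sigma'\mid\sigma_I). \tag{3}$$
Given a visit to $I$, the action at $I$ is independent of the source and of all earlier moves. So (3) equals $1$ for $\sigma'=\sigma$. It equals $0$ for exits, and for every other non-reference move of time at most $\tau(I)$. The source equations, differentiated in the bonuses of the non-reference exits, give an identity matrix. Ordering exits first and the other moves by time therefore exhibits a triangular square submatrix with unit diagonal. This proves the claim.

Apply a $K_S$-derivation to the equations:
$$\partial_u\Psi\;\delta u+\partial_b\Psi\;\delta b_D=0 .$$
Since $\delta b_D$ is arbitrary, the square matrix $\partial_u\Psi$ is onto and hence invertible. Every $K_{S\cup D}$-derivation therefore has $\delta u=0$. Thus $u$, $\nu$ and $\bar q(\nu)$ have entries in $K_{S\cup D}$.

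Now suppose $w_0=0$. The partial derivatives of $\bar q$ in $u$ are $q_\sigma-q_{\rm ref}$ and $\nu(I)(Q_\nu(\sigma)-Q_\nu(\sigma_I))$. They all vanish. Hence every $K_S$-derivation satisfies
$$\delta\bar q(\nu)=\sum_{\sigma\in D}\nu(\sigma)\,\delta b_\sigma .$$
The right side can be made nonzero, so $\bar q(\nu)\notin K_S$. ∎

**Lemma 3.10.** *The sequence $\nu^t$ converges to a stationary point.*

*Proof.* Let $\Omega$ be its set of limit points. Lemma 3.7 gives $T\Omega\subseteq\Omega$. We use a standard Lyapunov principle (compare [3]).

(†) *Suppose $\varphi$ is continuous near $\Omega$ and $\varphi\circ T\ge\varphi$ on $\Omega$, with equality at only countably many values of $\varphi$. Then $\varphi$ is constant on $\Omega$.*

To see this, suppose $\varphi(\nu^t)$ does not converge. Choose a level $s$ strictly between its lower and upper limits, avoiding the countably many values. Infinitely often, $\varphi(\nu^t)\ge s>\varphi(\nu^{t+1})$. A limit point along these times satisfies $\varphi(\nu)\ge s\ge\varphi(T\nu)\ge\varphi(\nu)$, contrary to the choice of $s$.

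If $\Omega\subseteq\mathcal P_0$, apply (†) to $\bar q$. By Proposition 3.8, every point of $\Omega$ is stationary.

Suppose instead that $\Omega\not\subseteq\mathcal P_0$. We first show that
$$\bar q<\lambda_0\quad\text{on }\Omega\cap\mathcal P_0. \tag{4}$$
Assume some $\nu\in\Omega\cap\mathcal P_0$ has $\bar q(\nu)\ge\lambda_0$. Since $\lambda_0\in K_S$, Lemma 3.9 excludes equality if $\nu$ is stationary. Hence $\bar q(T\nu)>\lambda_0$ in all cases. Choose $\lambda'\in(\lambda_0,\bar q(T\nu))$ that is not the value of $\bar q$ at a stationary point. For some $\epsilon>0$ and all large $t$,
$$w_0^t\le\epsilon,\ \ \bar q(\nu^t)\ge\lambda'\quad\Longrightarrow\quad w_0^{t+1}\le e^{-\eta(\lambda'-\lambda_0)/2}w_0^t,\ \ \bar q(\nu^{t+1})\ge\lambda'. \tag{5}$$
Otherwise, there are failure times $t_j\to\infty$ with $\nu^{t_j}\to\nu'\in\mathcal P_0$ and $\bar q(\nu')\ge\lambda'$. The choice of $\lambda'$ gives $\bar q(T\nu')>\lambda'$. Lemma 3.7 and Jensen's inequality give
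$$\lim_j w_0^{t_j+1}/w_0^{t_j}\le e^{-\eta(\lambda'-\lambda_0)}.$$
So both conclusions of (5) hold for large $j$, a contradiction.

Because $T\nu\in\Omega\cap\mathcal P_0$, the hypothesis of (5) holds at some large time, and then forever. Thus $w_0^t\to0$, contrary to $\Omega\not\subseteq\mathcal P_0$. This proves (4).

Let $\varphi=\arctan(N/w_0)$, with value $-\pi/2$ where $w_0=0$ and $N<0$. It is continuous on the open set $\{w_0>0\}\cup\{N<0\}$, which contains $\Omega$ by (4). Proposition 3.8 and Lemma 3.9 show that (†) applies. The constant value of $\varphi$ exceeds $-\pi/2$, since $\Omega\not\subseteq\mathcal P_0$. Hence $\Omega$ misses $\mathcal P_0$, and again all its points are stationary.

In both cases, Lemma 3.7 now gives $\nu^{t+1}-\nu^t\to0$. A bounded sequence with vanishing increments has a connected limit set. Since $\Omega$ is also countable, it is a single point. ∎

**Lemma 3.11 (Extension).** *Let $\nu=\lim\nu^t$ and let $D$ be as in Lemma 3.9. Then $S'=S\cup D$ is resolved.*

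*Proof.* Property (R2) persists at previously settled sets. A newly settled $I$ has $\nu(I)>0$, and every leaf through it has a move outside $S$. By (2), $p^t(\cdot\mid I)\to\nu(\cdot\mid I)$. This law is supported on leaves with $[z]\subseteq S'$, which proves (R2).

If $\sigma\in D$ is not an exit, then $\pi_\sigma^t\to\nu(\sigma)/\nu(I)$, a positive element of $K_{S'}$. If it is an exit, then $\pi_\sigma^t=w_\sigma^tW^t/p^t(I)$, where $p^t(I)$ is regular and $w^t_\sigma$ has a positive limit in $K_{S'}$. Every $S'$-monomial therefore has the form
$$g^t\,(W^t)^j\,m^t,$$
where $g^t$ tends to a positive element of $K_{S'}$, $j\in\mathbb Z$, and $m^t$ is an $S$-monomial.

If $j=0$, property (R1) follows from (R1) for $S$. If $w_0(\nu)>0$, the identity $W^t=y_0^t/w_0^t$ reduces us to that case. Otherwise, Lemmas 3.7 and 3.9 show that $W^t$ has rate $\bar q(\nu)\in K_{S'}\setminus K_S$. For $j\ne0$, the monomial's rate is $j\bar q(\nu)$ plus an element of $K_S$. It lies in $K_{S'}$ and is nonzero, so (R1) holds. ∎

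*Proof of Theorem 3.1.* Starting from $\emptyset$, at most $|\Sigma|$ applications of Lemma 3.11 show that $\Sigma$ is resolved. Lemma 3.6, whose proof also applies to $S=\Sigma$, gives $(\pi^t,\mu^t)\to(\pi^*,\mu^*)$. Consequently every $Q^t(\sigma)$ converges to its value $Q^*(\sigma)$ under this pair.

A move $\sigma$ at $I$ has rate $Q^*(\sigma)-V_I$. This rate cannot be positive. By (R1), it is zero exactly when $\pi^*_\sigma>0$. Thus the support of $\pi_I^*$ is the set of maximizers of $Q^*(I,\cdot)$, and all other moves have negative rate. Passing to the limit in Lemma 3.5(b) gives the same statement for the owner's return. ∎

*Proof of Corollary 3.3.* The estimates lie in $[0,1]$, so $\pi_\sigma^{t+1}\ge e^{-\eta}\pi_\sigma^t$. Hence $p^t(\sigma)\ge p^0(\sigma)e^{-t/4}$.

Conditionally on the past, apply Hoeffding's inequality to the batch means of $\mathbf 1_{\sigma\in[z]}$ and $R_i(z)\mathbf 1_{\sigma\in[z]}$. Both are within $e^{-0.3t}$ of their expectations, except with probability at most $4\exp(-2\cdot2^te^{-0.6t})$. These probabilities are summable, since $\log2>0.6$. Almost surely, the ratio of the two means therefore has error $O(e^{-0.05t})$, and Theorem 3.1 applies. ∎

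### 3.3 Typical initializations

*Proof of Theorem 3.2.*

**Coordinates.** Choose a reference move $\sigma_I$ at every $I$. Use the coordinates $\theta_\sigma=\log(\pi_\sigma/\pi_{\sigma_I})$ for the $m$ other moves. Exact INPG is the map
$$F(\theta)=\theta+\eta f(\theta),\qquad f_\sigma=Q(\sigma)-Q(\sigma_I).$$
It has three properties.

1. The function $f_\sigma$ does not depend on $\theta_\sigma$, so $\operatorname{tr}Df=0$. Indeed, beliefs at $I$ depend only on earlier sets, and continuation values only on later ones.
2. The map $f$ is affine in $b$. By the argument for (3), its derivative in the non-reference bonuses is triangular with unit diagonal.
3. Preimages of null sets under $F$ are null.

For the third property, extend a direction $u$ by zero on reference moves, and let $\|u\|$ be its largest oscillation at an information set. The derivative of $\log p(z)$ in direction $u$ has absolute value at most $L\|u\|$. The derivative of $Q(\sigma)$ is its conditional covariance with $R$, which has absolute value at most $L\|u\|/2$. So $\eta f$ is $\frac14$-Lipschitz, and $F$ has a Lipschitz inverse.

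**Leading terms.** Clearing the softmax denominators gives
$$Q(\sigma)=\frac{\sum_jc_jR(z_j)e^{\alpha_j\cdot\theta}}{\sum_jc_je^{\alpha_j\cdot\theta}},\qquad 0<c_j\in K,\quad\alpha_j\in\mathbb Z^m .$$
Given $v\in\mathbb R^m$, call a term *leading* if it maximizes $\alpha_j\cdot v$ in its sum. Define $f^v$ by keeping only the leading terms. Then $f^v(\theta)=\lim_{s\to\infty}f(\theta+sv)$, so $f^v$ inherits properties 1 and 2.

Let $\operatorname{gap}(\theta)$ be the minimum of $(\alpha_j-\alpha_{j'})\cdot\theta$ over all leading $j$ and non-leading $j'$ in a common sum, or $+\infty$ if there are no such pairs. It is concave, and $\operatorname{gap}(v)>0$. The values of $Q$ and its derivatives are means and covariances under the displayed weights. Therefore, uniformly in $\theta$,
$$\|f-f^v\|+\|Df-Df^v\|=O\big(e^{-\operatorname{gap}(\theta)}\big). \tag{6}$$
Let the rows of the $r\times m$ integer matrix $P$ form a basis of the lattice $\{\alpha\in\mathbb Z^m:\alpha\cdot v=0\}$. Dividing each sum by a leading exponential shows that $f^v(\theta)=g(e^{P\theta},b)$, where $g$ is rational over $K$ and the exponential is coordinatewise.

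**Types of runs.** For a given run, choose the reference moves in the support of its limit. Since $\Sigma$ is resolved,
$$f(\theta^t)\to v\in K_\Sigma^m,\qquad e^{P\theta^t}\to\chi\in K_\Sigma^r,$$
with $v\le0$ and $\chi>0$. Also $\theta^t/t\to\eta v$, so the gap grows linearly and (6) gives $g(\chi,b)=v$. Call the reference moves together with $(v,\chi)$ the *type* of the run. There are countably many types.

**Types with $r\geq1$ have null basins.** Where $e^{P\theta}=\chi$, we have $Df^v=CP$ with $C=\partial_\chi g\operatorname{diag}(\chi)$. Apply a $K$-derivation to $Pg(\chi,b)=0$:
$$PC\,(\delta\chi_l/\chi_l)_{l\le r}+P\,\partial_bg\;\delta b=0 .$$
Both $P$ and $\partial_bg$ are onto, and $\delta b$ is arbitrary. So $PC$ is invertible, and $CP$ has a nonzero eigenvalue. As $\operatorname{tr}CP=0$, some nonzero eigenvalue has nonnegative real part. Hence $M=\mathrm{Id}+\eta CP$ has an eigenvalue of modulus greater than one.

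Split $\mathbb R^m=X^u\oplus X^c$ into the invariant subspaces of $M$ for moduli greater than one and at most one. Choose norms and constants $\rho>\rho'>1$ such that $M$ expands $X^u$ by at least $\rho$ and has norm at most $\rho'$ on $X^c$. Use their maximum on $\mathbb R^m$. Every matrix within $(\rho-\rho')/2$ of $M$ preserves the cone $\|x^u\|\ge\|x^c\|$ and expands its vectors by at least $(\rho+\rho')/2>1$.

By (6), for small $\epsilon$, the matrix $DF$ is this close to $M$ throughout the convex set
$$U=\{\theta:\ |P\theta-\log\chi|\le\epsilon,\ \operatorname{gap}(\theta)\ge1/\epsilon\}.$$
Take two distinct orbits that stay in $U$. If their difference were in the cone, it would grow exponentially. But it grows at most linearly, because $f$ is bounded. The points whose orbits stay in $U$ therefore lie on a Lipschitz graph over a subset of $X^c$, which is null.

Every run of this type eventually stays in $U$. Property 3 and countability show that almost every run has $r=0$.

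**Types with $r=0$.** The coordinates of $v$ are now linearly independent over $\mathbb Q$. In particular they are negative, so the limit policy plays the reference moves. The function $f^v$ is the constant $v$. Summing (6) along the run gives
$$\theta^t=t\eta v+\theta^\infty+O(e^{-\kappa t})$$
for some $\theta^\infty$ and $\kappa>0$. After decreasing $\kappa$ if necessary, this is the stated formula, with $\ell_\sigma=-v_\sigma$ on non-reference moves and $C_{\sigma_I}=1$.

By rational independence, two nodes with the same total loss have the same non-reference moves. The constants $C_\sigma$ cancel in their probability ratio. Hence the beliefs converge exponentially to those of Definition 4.

**The converse.** Given a least-loss equilibrium, use its moves as references and put $v=-\ell$. The discussion after Definition 4 shows that $f^v(0)=\lim_{s\to\infty} f(sv)=v$. The vector $f^v(0)$ is an affine function of $b$ over $K$, with surjective linear part. A rational relation among the coordinates of $v$ would thus contradict algebraic independence. So $r=0$ and $f^v\equiv v$.

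Choose a closed ball $\mathcal B$ around $v$ on which the gap is positive. By (6), $f(s\mathcal B)\subseteq\mathcal B$ for all $s\ge s_0$, for some $s_0>0$. Convexity gives $F(s\mathcal B)\subseteq(s+\eta)\mathcal B$. Every run from $s_0\mathcal B$ therefore has a linearly growing gap. By the preceding step, it converges to the given equilibrium. ∎

*Proof of Corollary 3.4.* The perturbed game has the common return $(1-\varepsilon)R+\sum_{[z]}b_\sigma$. It has span at most $1$ and is almost surely generic. By Theorem 3.2, the run almost surely converges exponentially to a least-loss equilibrium $(\pi,\mu)$ of that game.

This pair belongs to a finite list independent of $\varepsilon$ and $b$: the policy is deterministic, and each belief is proportional to $c$ on a subset of its information set. In the original game, the gain from changing one move under $(\pi,\mu)$ is at most $\varepsilon/(1-\varepsilon)$. Choose $\varepsilon$ so that this is below every positive gain occurring on the finite list. Then no move gives a positive gain. The pair is also a limit of interior policies with their Bayes beliefs, so it is a sequential equilibrium of the original game. ∎

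## 4 Comparison with Policy Gradient

The experiments in [4] show that INPG can be faster than policy gradient. Two small cooperative games show that, without coverage, the limits differ too. Both arguments persist under small changes of the returns.

### 4.1 Softmax policy gradient

Agents 1 and 2 simultaneously stay or go. The return is $1$ if both stay and $1/2$ if exactly one goes. If both go, agent 3 chooses between the returns $0$ and $1/4$.

Staying is always better by at least $1/4$. Let $x$ be either agent's probability of going. A softmax gradient step increases her log-odds of staying by at least $\eta x(1-x)/2$, and hence her odds by at least $\eta(1-x)^2/2$. So both probabilities of going are $O(1/t)$.

Agent 3's gradient is then $O(1/t^2)$, and her logits have finite limits. From every interior initialization, she keeps a positive probability on the worse action. The limit is never sequential.

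### 4.2 Projected policy gradient

In Example 1, start sufficiently close to $(\text{out},r)$. One projected step puts all of agent 1's mass on staying out. Agent 2's gradient is then zero, and the return remains $0.5$ forever.

Under exact INPG, door 1 beats door 2 by at least $0.3$ at every iteration. Agent 2's belief therefore concentrates on door 1, however rarely a door is chosen. She converges to $l$, and agent 1 then converges to door 1. The return tends to $1$ from every interior initialization.

## 5 Conclusion

In generic finite-horizon potential games, INPG needs neither state observation nor coverage. It converges at every information set, and its own vanishing mistakes supply the beliefs of a sequential equilibrium.

We have not decided whether exact INPG converges in every nongeneric game without tie-breaking. There, distinct mistakes can decay at the same exponential rate, and beliefs can depend on finer asymptotics. Infinite horizons, and learning with polynomially growing batches, also remain open.

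## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR* 22, 2021.

[2] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[3] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[4] R. Fox, S. McAleer, W. Overman, I. Panageas. Independent natural policy gradient always converges in Markov potential games. *AISTATS*, 2022. arXiv:2110.10614.

[5] E. Hendon, H. J. Jacobsen, B. Sloth. The one-shot-deviation principle for sequential rationality. *Games and Economic Behavior* 12, 1996.

[6] E. Hendon, H. J. Jacobsen, B. Sloth. Fictitious play in extensive form games. *Games and Economic Behavior* 15, 1996.

[7] P. Jordan, M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.

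[8] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[9] R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

[10] D. Kreps, R. Wilson. Sequential equilibria. *Econometrica* 50, 1982.

[11] S. Lang. *Algebra*, revised third edition. Springer, 2002.

[12] S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969, 2021.

[13] R. McKelvey, T. Palfrey. Quantal response equilibria for extensive form games. *Experimental Economics* 1, 1998.

[14] D. Monderer, L. Shapley. Potential games. *Games and Economic Behavior* 14, 1996.

[15] R. Myerson. Refinements of the Nash equilibrium concept. *International Journal of Game Theory* 7, 1978.

[16] R. Myerson. Multistage games with communication. *Econometrica* 54, 1986.

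[17] R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4, 1975.

[18] S. Sokota, G. Farina, D. Wu, H. Hu, K. Wang, J. Z. Kolter, N. Brown. The update-equivalence framework for decision-time planning. arXiv:2304.13138, 2023.

[19] Y. Sun, T. Liu, R. Zhou, P. R. Kumar, S. Shahrampour. Provably fast convergence of independent natural policy gradient for Markov potential games. arXiv:2310.09727, 2023.

[20] W. Yang, T. T. Doan. Internal state-based policy gradient methods for partially observable Markov potential games. arXiv:2604.00433, 2026.

[21] R. Zhang, J. Mei, B. Dai, D. Schuurmans, N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. *NeurIPS*, 2022.

[22] R. Zhang, Z. Ren, N. Li. Gradient play in multi-agent Markov stochastic games: stationary points and convergence. arXiv:2106.00198, 2021.

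## A Proof of Proposition 3.8

Let $\nu=\nu_{w,x}$. Put $\lambda=\bar q(\nu)$ in case (a) and $\lambda=\lambda_0$ in case (b). All growth rates $q_k$, and hence $\lambda$, lie in $[-L,1]$. For $\sigma\notin S$ with $\nu(\sigma)>0$, define
$$1+\xi_\sigma=\begin{cases}e^{\eta(q_\sigma-\lambda)}&\text{if $\sigma$ is an exit,}\\ x_\sigma^+/x_\sigma&\text{otherwise.}\end{cases}$$
On the support of $\nu$, put
$$G(z)=\prod_{\sigma\in[z]\setminus S}(1+\xi_\sigma),\qquad X(z)=\sum_{\sigma\in[z]\setminus S}\xi_\sigma,\qquad Y=G-1-X .$$
Then $T\nu=G\nu/\mathbb E_\nu G$. Define a shifted return by
$$\tilde R(z)=\begin{cases}R(z)-V_I+\lambda_I-\lambda&\text{if the source of $z$ is an exit at $I$,}\\ R(z)&\text{if the source of $z$ is $0$.}\end{cases}$$
With $\mathcal D=\sum_\sigma\nu(\sigma)\xi_\sigma^2$, we will prove
$$\mathbb E_\nu[\tilde RG]-\mathbb E_\nu[\tilde R]\ \ge\ L\,\mathcal D. \tag{7}$$

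**The remainder.** A leaf in the support has at most $L$ moves outside $S$, of which at most one is an exit. We have $|\log(1+\xi_\sigma)|\le\eta(L+1)$ for an exit, and $|\log(1+\xi_\sigma)|\le\eta$ otherwise. Along the leaf, therefore,
$$\sum|\log(1+\xi_\sigma)|\le2L\eta\le\tfrac12,\qquad s:=\sum|\xi_\sigma|\le e^{1/2}-1<1 .$$
It follows that $|Y|\le e^s-1-s\le s^2\le L\sum\xi_\sigma^2$, so $\mathbb E_\nu|Y|\le L\mathcal D$.

Set $\xi_0=0$. Given the source $k$, the non-exit factors of $G$ form the likelihood ratio of $x^+$ to $x$. Hence $\mathbb E_\nu[G\mid k]=1+\xi_k$. At every reached unsettled set,
$$\sum_{\sigma\text{ at }I}x_\sigma\xi_\sigma=0, \tag{8}$$
so $\mathbb E_\nu[X\mid k]=\xi_k$. Thus $\mathbb E_\nu[Y\mid k]=0$. Since $\tilde R-R$ depends only on the source and $R$ has span at most one,
$$\mathbb E_\nu[\tilde RY]=\mathbb E_\nu[(R-\min R)Y]\ge-L\mathcal D .$$

**The linear term.** For an exit,
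$$\mathbb E_\nu[\tilde R\mid\sigma]=q_\sigma-\lambda=\eta^{-1}\log(1+\xi_\sigma).$$
For a move at an unsettled $I$, the source is independent of the action given a visit to $I$. So $\mathbb E_\nu[\tilde R\mid\sigma]$ equals $\eta^{-1}\log(1+\xi_\sigma)$ plus a constant depending only on $I$. These constants cancel by (8). Using $1+\xi_\sigma\le e^{1/2}$, we obtain
$$\mathbb E_\nu[\tilde RX]=\frac1\eta\sum_\sigma\nu(\sigma)\,\xi_\sigma\log(1+\xi_\sigma)\ \ge\ \frac{e^{-1/2}}{\eta}\,\mathcal D\ \ge\ 2L\mathcal D .$$
Adding the two estimates proves (7).

**The two cases.** In case (a), $\mathbb E_\nu\tilde R=0$, and
$$\bar q(T\nu)-\bar q(\nu)=\mathbb E_{T\nu}\tilde R\ge L\mathcal D/\mathbb E_\nu G .$$
In case (b), $N$ is the expectation of $\tilde R$, and $w_0(T\nu)=w_0/\mathbb E_\nu G$. Therefore
$$\frac{N(T\nu)}{w_0(T\nu)}=\frac{\mathbb E_\nu[\tilde RG]}{w_0}\ge\frac{N(\nu)+L\mathcal D}{w_0}.$$
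In either case, equality in the proposition forces $\mathcal D=0$. Then every $\xi_\sigma$ vanishes, so $\nu$ is stationary. ∎
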